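# A short proof of exact break recovery in large dimensional factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Su (2018) locate breaks in the loadings of a large factor model by blockwise principal components, an adaptive group fused Lasso and a grid search. Their main theorem states that the number of breaks and all break dates are recovered exactly with probability approaching one. We give a short, self-contained proof based on one contraction inequality and one reassignment of observations. The estimator and the conditions on the penalty level are unchanged, and the number of breaks may diverge. The theorem is false under its hypotheses as printed. We therefore amend four of them and support each amendment with a counterexample.

*JEL classification:* C33, C38

*Keywords:* Break point, Factor model, Fused Lasso, Principal component, Super-consistency

## 1. Introduction

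Factor models are often fitted to panels that cover decades, over which the loadings are unlikely to stay fixed. A large cross section makes it possible to date a change in the loadings exactly, which cannot usually be done with a few time series.

Results on this problem are of two kinds. The first kind bounds the error in the estimated dates; see Barigozzi et al. (2018) and Baltagi et al. (2021). The second shows that this error is zero with probability approaching one (w.p.a.1). Bai et al. (2020) and Duan et al. (2023) prove such results for one break. Ma and Su (2018, MS hereafter), Ma and Tu (2023) and Duan et al. (2025) do so for several breaks, each with a different estimator.

This paper concerns the main theorem of MS, which consists of their Propositions 3.3 and 3.4 and their equation (3.1). The only earlier proof we know is theirs. It expands the estimated factors and loadings for each type of subinterval, and then follows the first order conditions of the Lasso through a series of cases. The grid search is treated separately in an online supplement, which we have not consulted.

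We make three simplifications. First, the loss in the Lasso step is exactly a weighted squared distance to the blockwise principal components. Estimated factors and rotation matrices therefore never enter the analysis. Second, a deterministic $\ell_p$ contraction inequality replaces the case analysis. With $p=1$ it excludes false breaks, with $p=\infty$ it preserves true ones, and with $p=2$ it gives the mean square rate. Third, we analyze the grid search with the fitted subspaces held fixed, so that only the misallocated observations have to be examined.

These devices have precedents. The contraction inequality is a discrete, vector-valued form of the complete accretivity of the total variation operator (Bénilan and Crandall, 1991; Andreu et al., 2001); see Kirisits et al. (2019) for related results on graphs. Summing the optimality conditions of a fused Lasso is standard (Harchaoui and Lévy-Leduc, 2010; Qian and Su, 2016), and Zhang (2019) also works on one constant segment at a time. Eigenvector perturbation bounds are applied to factor models by Fan et al. (2013). Reassignment with fixed parameters is the $k$-means argument, used for exact classification by Bonhomme and Manresa (2015).

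We do not prove the theorem under the literal hypotheses of MS, because it fails under them. Two of our amendments supply properties of the adaptive weights that the original proof uses but its assumptions do not imply. A third is void for the weight exponents that MS employ. The fourth measures a break by the change in the loading space. That least squares cannot date a pure rotation of the loadings is already known (Bai et al., 2020; Duan et al., 2023). We also correct one auxiliary convergence rate.

Section 2 recalls the model and the procedure. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the appendix.

## 2. The model and the estimation procedure

We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product and $\|\cdot\|_{\rm sp}$ for the spectral norm. The positive constants $c,C$ may change between occurrences and are the same for all regimes. The relation $a\asymp a'$ means $c\le a/a'\le C$. Limits are taken as $(N,T)\to\infty$.

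### 2.1. The factor model

Let $1=t_0<t_1<\dots<t_m<t_{m+1}=T+1$, and put $I_k=[t_k,t_{k+1})$ and $L=\min_k|I_k|$. For $t\in I_k$ we observe the $N$-vector $X_t=\alpha_kF_t+e_t$. The number $R$ of factors is fixed and, as in the main theorem of MS, known. Dividing by $\sqrt N$ gives

$$x_t=B_kF_t+u_t,\qquad t\in I_k,\quad k=0,\dots,m.$$

Let $P_k$ be the orthogonal projector onto the column space of $B_k$.

### 2.2. The three steps

#### 2.2.1. Step I: Blockwise principal components

Put $v_j=\lfloor Tj/(J+1)\rfloor$ for $1\le j\le J$, with $v_0=1$ and $v_{J+1}=T+1$. The *blocks* $S_j=[v_j,v_{j+1})$, $0\le j\le J$, have lengths $\tau_j\in[\tau,\tau+3]$, where $\tau=\min_j\tau_j$. The pair $(j-1,j)$ is called *edge* $j$.

Let $M_j=\tau_j^{-1}\sum_{t\in S_j}x_tx_t^\top$. Let $V_j$ be the diagonal matrix of its $R$ largest eigenvalues in decreasing order, and let $U_j$ contain the corresponding orthonormal eigenvectors. Define

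$$y_j=U_jV_j/\|V_j\|,\qquad \hat z_t=\|V_j\|V_j^{-1}U_j^\top x_t\quad(t\in S_j).$$

Let $\rho_{jr}$ be the Pearson correlation of the $r$th columns of $y_{j-1}$ and $y_j$. MS require the signs of the eigenvectors to be normalized. We choose them successively so that $\rho_{jr}\ge0$.

#### 2.2.2. Step II: Adaptive group fused Lasso

Fix $\varkappa>0$ and put $w_j=(1-R^{-1}\sum_r\rho_{jr})^{-\varkappa}$. The $N\times R$ matrices $\tilde\theta_j$ minimize

$$\frac12\sum_{j=0}^J\frac1{\tau_j}\sum_{t\in S_j}\|x_t-\theta_j\hat z_t\|^2+\lambda\sum_{j=1}^Jw_j\|\theta_j-\theta_{j-1}\|.\tag{2.1}$$

This is criterion (2.2) of MS, with their $\Theta_j=\sqrt N\theta_j$ and $\gamma=\lambda/\sqrt N$. An infinite weight forces $\theta_j=\theta_{j-1}$. Edge $j$ is *active* if $\beta_j=\tilde\theta_j-\tilde\theta_{j-1}\ne0$.

#### 2.2.3. Step III: Grid search

Two adjacent active edges $j,j+1$ define the search *window* $S_j$. An isolated active edge $j$ defines the window

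$$[\,v_{j-1}+\lfloor\tau_{j-1}/2\rfloor+1,\ v_j+\lfloor\tau_j/2\rfloor\,).$$

The number of windows is $\hat m$. Let $r_k$ be the first date of window $k+1$, with $r_{\hat m}=T+1$. Starting from $\hat t_0=1$, let $\hat t_k$ be any minimizer over window $k$ of

$$Q_k(s)=\min_{P_-,P_+}\Big\{\sum_{\hat t_{k-1}\le t<s}\|x_t-P_-x_t\|^2+\sum_{s\le t<r_k}\|x_t-P_+x_t\|^2\Big\},\tag{2.2}$$

where $P_\pm$ range over the orthogonal projectors of rank $R$. Up to the factor $N$, this is the criterion of MS with the factors concentrated out.

## 3. Asymptotic theory

We keep the numbering of the assumptions in MS and list only the parts that are used. A star marks an amendment.

### 3.1. Theory for the blockwise estimators

Write $Z_S=\sum_{t\in S}(F_tF_t^\top-\Sigma_F)$, where $\Sigma_F$ is a fixed positive definite matrix, and $\zeta_{st}=u_s^\top u_t-E(u_s^\top u_t)$.

**Assumption A1\*.** $E\|F_t\|^2\le C$ and

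$$\max_S\frac{\|Z_S\|}{(|S|\ln T)^{1/2}+\ln T}=O_P(1),$$

where $S$ ranges over the blocks and the intervals $[t_k,t_k+n)$ and $[t_k-n,t_k)$ with $1\le k\le m$ and $n\le2\tau$.

**Assumption A2.** The $B_k$ are nonrandom, and the eigenvalues of $B_k^\top B_k$ lie in $[c,C]$.

**Assumption A3.**

(i) $\max_t\sum_s\{|E(u_s^\top u_t)|+\|E(F_su_s^\top u_tF_t^\top)\|\}\le C$.

(ii) $\max_{l,t}\sum_i|E(e_{it}e_{lt})|\le C$.

(iii) $\max_{s,t}E\zeta_{st}^2\le C/N$.

**Assumption A4.** The $R+1$ largest eigenvalues of $G_k=B_k\Sigma_FB_k^\top$ are at least $c$ apart.

**Assumption A6.** $\tau=O(N)$, $\tau\ln T=o(L)$, $\lambda\tau^{1/2}=O(1)$ and $\lambda\tau^{(1+\varkappa)/2}/J\to\infty$.

**Assumption A8.**

(i) For any $s\to\infty$, $\max_{i,r}\|\sum_{t=r}^{r+s}F_te_{it}\|=O_P((s\ln T)^{1/2})$.

(ii) $\max_{s,t}|\zeta_{st}|=O_P((\ln T/N)^{1/2})$.

(iii) $\max_{k,t}\|B_k^\top u_t\|=O_P((\ln T/N)^{1/2})$.

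(iv) $\|(e_t,\,t\in S_j)\|_{\rm sp}=O_P(\sqrt N+\sqrt\tau)$ uniformly over the blocks that contain no break.

Put $\delta=(\ln T/\tau)^{1/2}$. Since $L\le T\asymp J\tau$, Assumption A6 implies

$$J=o(\tau^{\varkappa/2}),\qquad\ln T=O(\ln\tau),\qquad J/\ln T\to\infty,\qquad\delta\ln T\to0.\tag{3.1}$$

It also implies that every regime contains a diverging number of blocks.

Let $\mathbb S_1$ index the *clean* blocks, which contain no break date. An edge between two clean blocks is also called clean. Following MS, we classify the other blocks by the fraction of their dates that precede the break. This fraction tends to one on $\mathbb S_{2a}$ and to zero on $\mathbb S_{2b}$, and $\mathbb S_{2c}$ holds the remaining blocks. For $j\in\mathbb S_{2a}\cup\mathbb S_{2b}$, let $b_j$ be the fraction of $S_j$ in its minority regime. Put $b_j=0$ otherwise. The convergence is understood uniformly, so $b=\max_jb_j\to0$.

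Define $M_j^0=\tau_j^{-1}\sum_k|S_j\cap I_k|\,G_k$. Let $M_j^*=M_j^0$ for $j\in\mathbb S_{2c}$. For all other $j$, let $M_j^*=G_k$, where $k$ is the majority regime of $S_j$. Construct $\theta_j^*$ from $M_j^*$ as $y_j$ was constructed from $M_j$. The set of *jump edges* is

$$\mathcal J=\{j+1:j\in\mathbb S_{2a}\cup\mathbb S_{2c}\}\cup\{j:j\in\mathbb S_{2b}\cup\mathbb S_{2c}\}.$$

Cutting $\{0,\dots,J\}$ at these edges gives at most $2m+1$ *runs*, and $\theta_j^*$ is constant on each. A run is either a single block of $\mathbb S_{2c}$, or the clean blocks of one regime together with at most two end blocks.

**Assumption A5\*.**

(i) The eigenvalue separation in A4 also holds for $M_j^*$, $j\in\mathbb S_{2c}$. Every column of every $\theta_j^*$ has norm at least $c$ after its mean is subtracted.

(ii) For $j\in\mathcal J$, the absolute correlations between corresponding columns of $\theta_{j-1}^*$ and $\theta_j^*$ have average at most $1-c$.

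Put $d_j=\|M_j-M_j^0\|_{\rm sp}$ and $A_j=\|V_j\|^2V_j^{-1}$.

**Proposition 3.1.** *Under Assumptions A1\*, A2–A4, A5\*, A6 and A8, the following hold.*

*(i) $\max_jd_j=o_P(1)$, $\max_{j\in\mathbb S_1}d_j=O_P(\delta)$ and $\sum_jd_j=O_P(J\delta)$. If also*

$$E\|Z_S\|^2\le C|S|\quad\text{for all intervals }S,\tag{3.2}$$

*then $\max_jEd_j^2\le C/\tau$.*

*(ii) W.p.a.1, the diagonal entries of all $A_j$ lie in $[c,C]$, and the column signs of $\theta_j^*$ can be chosen, once for each run, so that $\|y_j-\theta_j^*\|\le C(d_j+b_j)$ for all $j$.*

*(iii) W.p.a.1, $w_j\le C$ on $\mathcal J$. Uniformly over clean edges, $1/w_j=O_P(\delta^{2\varkappa})$.*

**Remark 3.1.** A1\* is a uniform version, with a logarithmic allowance, of the bound $Z_S=O_P(|S|^{1/2})$ assumed by MS. Condition (3.2) is its mean square version and is needed only for convergence rates. A5\*(i) makes the limiting eigenvectors and correlations well defined, as MS presuppose. A5\*(ii) yields bounded weights on $\mathcal J$, which the proof of their Proposition 3.3 takes as a fact.

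### 3.2. Identifying the windows that contain a break

**Assumption A6\*.** A6 holds and $b=O(J\tau^{(\varkappa-1)/2}(\ln T)^{-\varkappa})$.

The bound equals $(J/\ln T)(\tau^{1/2}/\ln T)^{\varkappa-1}$. By (3.1), A6\* is therefore the same as A6 when $\varkappa\ge1$. MS use $\varkappa=2$ and $\varkappa=4$.

**Proposition 3.2.** *Under Assumptions A1\*, A2–A4, A5\*, A6\* and A8, the following hold.*

*(i) If (3.2) holds, then $\|\tilde\theta_j-\theta_j^*\|=O_P(\tau^{-1/2}+b_j+b\tau/L)$ for each $j$.*

*(ii) If (3.2) holds, then $(J+1)^{-1}\sum_j\|\tilde\theta_j-\theta_j^*\|^2=O_P(\tau^{-1}+mb^2/J)$.*

*(iii) W.p.a.1, every jump edge is active and no clean edge is active. On this event, for large $(N,T)$, we have $\hat m=m$ and window $k$ contains $t_k$ for every $k$.*

**Remark 3.2.** This corresponds to Proposition 3.3 of MS, with $\theta_j^*$ the finite-$N$ form of their $N^{-1/2}\Theta_j^*$. Part (ii) improves their term $m/J$ by the factor $b^2$. The term $b\tau/L$ in part (i) is absent from their statement, but Example 4.3 shows that it cannot be removed.

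### 3.3. Recovery of the break dates

For $m\ge1$, put $\nu=\min\{m/\tau,\delta\}$ and $c_{NT}^*=(\tau/L+\nu)\ln T$. Note that $c_{NT}^*\to0$. Define

$$\sigma^2=\min_{1\le k\le m}\min\big\{\|(I-P_{k-1})B_kF_{t_k}\|^2,\ \|(I-P_k)B_{k-1}F_{t_k-1}\|^2\big\}.$$

**Assumption A7\*.** If $m\ge1$, then $\sigma^2/c_{NT}^*\to\infty$ in probability.

The next proposition is the main theorem.

**Proposition 3.3.** *Under Assumptions A1\*, A2–A4, A5\*–A7\* and A8,*

$$\Pr(\hat m=m,\ \hat t_1=t_1,\dots,\hat t_m=t_m)\to1.$$

**Remark 3.3.** MS require $\|(B_k-B_{k-1})F_t\|^2$, at $t=t_k-1$ and $t=t_k$, to dominate

$$c_{NT}=L^{-1/2}(\ln T)^{3/2}+(\tau\ln T/L)^{1/2}.$$

Our projected signal has the same order as theirs when the smallest singular value of the $N\times2R$ matrix $(B_{k-1},B_k)$ is at least $c$. Duan et al. (2023) impose a similar projection condition.

As for the threshold, $m\le CJ\tau/L$ shows that $c_{NT}^*=O(c_{NT})$ whenever $mJ\ln T=O(\tau^2)$. If $J=O(\tau)$, which is automatic for $\varkappa\le2$, then even $c_{NT}^*=O(c_{NT}^2)$. For much larger $J$ the threshold $c_{NT}$ is insufficient; see Example 4.4.

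## 4. Counterexamples to the original statement

Every example below satisfies Assumptions A1–A8 as printed in MS. None is needed for the proofs.

Unless stated otherwise, $N=\tau$, $e_t=0$, $\lambda=\tau^{-1/2}$, $\varkappa=2$ and $J\asymp\tau^{1/2}$, and there is one break, in block $j=\lfloor J/2\rfloor$. The vectors $p_1,p_2,p_3$ are orthonormal, with mean zero and entries $O(N^{-1/2})$. If $R=1$, then $F_t=1$. If $R=2$, then $F_t=(\sqrt2,0)^\top$ for odd $t$ and $F_t=(0,\sqrt2)^\top$ for even $t$.

**Example 4.1 (A1).** Take no break, $B_0=(2p_1,p_2)$, $J\asymp\tau$ and $\varkappa=4$. Triple the second factor in one interior block chosen uniformly at random. An interval shorter than $\epsilon T$ meets this block with probability $O(\epsilon)+o(1)$. For a longer interval, $\|Z_S\|\le C\tau\le C(|S|/\epsilon)^{1/2}$. Thus $Z_S=O_P(|S|^{1/2})$ along every sequence of intervals, as MS assume.

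In the chosen block the two eigenvectors change places. Its two edges have weight one and are active, so $\hat m=1\ne m$.

**Example 4.2 (A5).** If $B_0=p_1$ and $B_1=2p_1$, all the $y_i$ coincide and $\hat m=0$.

Orthogonal loading spaces do not suffice either. Take $B_0=3p_1$ and $B_1=p_2$, with the break a quarter of the way through block $j$. Then $y_j=y_{j-1}=p_1$, and only edge $j+1$ is active. The window begins in the middle of block $j$ and misses the break.

**Example 4.3 (A6 and the pointwise rate).** Take $B_0=(2p_1,p_2)$, $B_1=(p_3,2p_1)$ and $J\asymp(\ln\tau)^2$. Let $t_1$ be odd, with $j\in\mathbb S_{2a}$ and $b\asymp1/\ln\tau$. Blocks $0,\dots,j$ all have eigenvectors $p_1,p_2$, so the weights between them are infinite and $\tilde\theta_0=\dots=\tilde\theta_j$. The eigenvalues are $(4,1)+O(1/\tau)$ before block $j$ and $(4,1-b)+O(1/\tau)$ in it. Summing the optimality conditions (A.5) below over these blocks gives

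$$\|\tilde\theta_0-\theta_0^*\|\asymp b/J\asymp(\ln\tau)^{-3}.\tag{4.1}$$

Proposition 3.3(i) of MS asserts the rate $\tau^{-1/2}$ here.

Now let $\varkappa<1$ and $\lambda=\tau^{-(1+\varkappa)/2}(\ln\tau)^3$. In block $0$, add to each factor $\tau^{-1/2}$ times the other. The eigenvectors of that block turn through an angle of order $\tau^{-1/2}$, so $w_1\asymp\tau^\varkappa$. If edge $1$ were inactive, (4.1) would still hold. Then (A.5) for block $0$ would give

$$c(\ln\tau)^{-3}\le\lambda w_1\le C\tau^{(\varkappa-1)/2}(\ln\tau)^3,$$

which is false for large $\tau$. A spurious break is therefore reported.

**Example 4.4 (A7).** Take $B_0=(2p_1,p_2)$ and $B_1=(p_1,2p_2)$. The data lie in one plane, so $Q_1$ is identically zero. The window is the same for $t_1=v_j$ and for $t_1=v_j+1$, so Step III cannot distinguish these dates.

For the threshold, take $J\asymp\tau^3$, $\varkappa=8$, $B_0=p_1$, $B_1=p_2$ and $t_1=v_j$. At the single date $t_1$, set $F_{t_1}=N^{-1/2}$ and $e_{t_1}=\pm2p_1$ with equal probabilities. Then $\sigma^2=1/N$ and $\sigma^2/c_{NT}\to\infty$. The window contains both $t_1$ and $t_1+1$, but $Q_1(t_1)=(4+o(1))/N$ while $Q_1(t_1+1)\le1/N$.

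## 5. Conclusion

Under the amended assumptions, exact recovery by the procedure of MS follows from an eigenvector perturbation bound, a contraction inequality and a reassignment of observations. The argument covers a fixed or diverging number of breaks, as well as no breaks. We have not revisited the information criteria that MS propose for choosing the number of factors and the penalty level.

## Mathematical appendix

Besides elementary convex analysis and linear algebra, we use only the following perturbation bounds.

**(P)** Let $M$ and $M'$ be symmetric and put $d=\|M-M'\|_{\rm sp}$. Their ordered eigenvalues differ by at most $d$. If the $R$th and $(R+1)$th largest eigenvalues of $M'$ are at least $c$ apart, the projectors onto leading $R$-dimensional eigenspaces of $M$ and $M'$ differ by at most $Cd$. If the $R+1$ largest eigenvalues of $M'$ are all at least $c$ apart, the same bound holds, up to sign, for each of the $R$ leading unit eigenvectors. Here $C$ depends only on $c$ and $R$.

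The first statement is Weyl's inequality. The others are the Davis–Kahan theorem in the form of Yu et al. (2015, Theorem 2).

## Appendix A. Proofs of the propositions in Section 3

### A.1. Proof of Proposition 3.1

(i) Put $Y_S=\sum_{t\in S}u_tF_t^\top$ and $W_S=\sum_{t\in S}u_tu_t^\top$. For any nonrandom set $S\subset I_k$,

$$\sum_{t\in S}x_tx_t^\top=B_k(|S|\Sigma_F+Z_S)B_k^\top+B_kY_S^\top+Y_SB_k^\top+W_S.\tag{A.1}$$

The matrices $W_S$ and $(u_s^\top u_t)_{s,t\in S}$ have the same spectral norm. The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence A3(i) gives

$$E\|Y_S\|^2\le C|S|,\qquad\|W_S\|_{\rm sp}\le C+\Big(\sum_{s,t\in S}\zeta_{st}^2\Big)^{1/2}.\tag{A.2}$$

By A1\*, A3(i) and A8(ii), we also have

$$\max_t\|u_t\|=O_P(1),\qquad\max_j\sum_{t\in S_j}(\|F_t\|^2+\|x_t\|^2)=O_P(\tau).\tag{A.3}$$

Apply (A.1) to the one or two pieces $S=S_j\cap I_k$ of block $j$. This yields

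$$d_j\le C\tau^{-1}\sum_S(\|Z_S\|+\|Y_S\|+\|W_S\|_{\rm sp}).$$

The terms in $Z$ and $W$ contribute $O_P(\delta)$ uniformly in $j$, by A1\*, (A.2) and A8(ii). The terms in $Y$ contribute $O_P(J\tau^{-1/2})$ to $\sum_jd_j$, by (A.2). Since $\tau_j$ takes at most four values, A8(i) shows that they contribute $O_P(\delta)$ uniformly over clean blocks.

For the other blocks, cut each piece into stretches of $\lfloor\tau^{1/2}\rfloor$ dates and a shorter remainder. Apply A8(i) to the stretches, and the Cauchy–Schwarz inequality with (A.3) to the remainder. This gives $\tau^{-1}\|Y_S\|=O_P(\tau^{-1/4}(\ln T)^{1/2})=o_P(1)$ uniformly. The first three claims follow. The last follows from (3.2), (A.2) and A3(iii).

(ii) We have $\|M_j-M_j^*\|_{\rm sp}\le d_j+Cb_j=o_P(1)$ uniformly in $j$. Thus (P) gives both assertions, except that the signs may depend on $j$.

Let $H$ be the centering projector and put $\pi(v)=Hv/\|Hv\|$. Then

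$$1-{\rm corr}(v,v')=\tfrac12\|\pi(v)-\pi(v')\|^2,\qquad\|\pi(v)-\pi(v')\|\le\frac{2\|v-v'\|}{\|Hv'\|}.\tag{A.4}$$

Suppose that $j-1$ and $j$ lie in one run. By (A.4) and A5\*(i), $\rho_{jr}$ is uniformly within $o_P(1)$ of the product of their two signs for column $r$. Since $\rho_{jr}\ge0$, these signs agree.

(iii) On $\mathcal J$, (A.4) and A5\* give $1-R^{-1}\sum_r\rho_{jr}\ge c-o_P(1)$ uniformly. On clean edges they give, w.p.a.1, $1-\rho_{jr}\le C(d_{j-1}+d_j)^2$, which is uniformly $O_P(\delta^2)$. ∎

### A.2. Proof of Proposition 3.2

For $t\in S_j$ we have $y_j\hat z_t=U_jU_j^\top x_t$. Since $M_jU_j=U_jV_j$, it follows that

$$\sum_{t\in S_j}(x_t-y_j\hat z_t)\hat z_t^\top=0,\qquad\tau_j^{-1}\sum_{t\in S_j}\hat z_t\hat z_t^\top=A_j.$$

Up to an additive constant, (2.1) therefore equals

$$\frac12\sum_j\|(\theta_j-y_j)A_j^{1/2}\|^2+\lambda\sum_jw_j\|\theta_j-\theta_{j-1}\|.$$

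By the optimality conditions for this strictly convex problem, there are matrices $g_j$, with $g_0=g_{J+1}=0$, such that

$$(\tilde\theta_j-y_j)A_j=g_{j+1}-g_j,\qquad0\le j\le J.\tag{A.5}$$

For $1\le j\le J$ they satisfy $\|g_j\|\le\lambda w_j$, and $g_j=\lambda w_j\beta_j/\|\beta_j\|$ if edge $j$ is active.

**Lemma A.1.** *Suppose that the diagonal entries of the $A_j$ lie in $[c,C]$. Let $K=\{i,\dots,l\}$, let $\mu$ be any $N\times R$ matrix, and let $|\cdot|_p$ denote the $\ell_p$ norm, over $j\in K$, of the norms of a sequence. Then, for $1\le p\le\infty$,*

$$|\tilde\theta-\mu|_p\le C'\big(|y-\mu|_p+\|g_i\|+\|g_{l+1}\|\big),$$

*where $C'$ depends only on $c$, $C$ and $R$.*

**Proof.** Since $A_j$ is diagonal, (A.5) holds column by column. Fix a column. Let $z_j$, $f_j$ and $\bar g_j$ be that column of $\tilde\theta_j-\mu$, $y_j-\mu$ and $g_j$, and let $a_j$ be the corresponding entry of $A_j$.

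For $p<\infty$, put $\phi(z)=\|z\|^{p-2}z$ and $\phi(0)=0$. This is a subgradient of the convex function $\|z\|^p/p$, so $\langle z-z',\phi(z)-\phi(z')\rangle\ge0$. At each edge, either $z_j=z_{j-1}$ or $\bar g_j$ is a nonnegative multiple of $z_j-z_{j-1}$. In both cases $\langle\bar g_j,\phi(z_j)-\phi(z_{j-1})\rangle\ge0$.

Take the inner product of (A.5) with $\phi(z_j)$ and sum by parts:

$$\sum_{j\in K}a_j\langle z_j-f_j,\phi(z_j)\rangle\le\langle\bar g_{l+1},\phi(z_l)\rangle-\langle\bar g_i,\phi(z_i)\rangle.$$

By Hölder's inequality,

$$c\,|z|_p^p\le\big(C|f|_p+\|g_i\|+\|g_{l+1}\|\big)\,|z|_p^{p-1}.$$

Cancel the last factor and add over the $R$ columns. The case $p=\infty$ follows by taking limits. ∎

**Proof of Proposition 3.2.** Work on the event of Proposition 3.1(ii) on which also $w_j\le C$ on $\mathcal J$. At both ends of a run we then have $\|g_j\|\le C\lambda$. Lemma A.1 gives, on every run,

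$$|\tilde\theta-\theta^*|_p\le C(|d|_p+b+\lambda),\qquad1\le p\le\infty.\tag{A.6}$$

We prove (iii) first.

(iii) Take $p=\infty$. Then $\max_j\|\tilde\theta_j-\theta_j^*\|=o_P(1)$. By A5\* and (A.4), $\|\theta_j^*-\theta_{j-1}^*\|\ge c$ on $\mathcal J$. So all jump edges are active w.p.a.1.

Take $p=1$ and sum (A.5) from the start of each run. This gives

$$\max_j\|g_j\|\le C\Big(\sum_jd_j+b+\lambda\Big)=O_P(J\delta+b).$$

Put $\omega=J\tau^{(\varkappa-1)/2}(\ln T)^{-\varkappa}$. By (3.1) and A6\*, we have $J\delta+b=O(\omega)$ and $\omega=o(\lambda\delta^{-2\varkappa})$. Proposition 3.1(iii) now shows that, w.p.a.1, $\|g_j\|<\lambda w_j$ on every clean edge. Such an edge is inactive.

Each break, in block $j$ say, thus produces exactly one window, and there are no other windows. If both edges of block $j$ are active, the window is $S_j$. Otherwise $j\in\mathbb S_{2a}\cup\mathbb S_{2b}$ and only its jump edge is active. The window then extends about $\tau/2$ dates to either side of this edge, while the break lies within $b\tau_j=o(\tau)$ dates of it. In both cases the window contains the break.

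(ii) Take $p=2$ in (A.6), square, and add over the runs. The total is at most $C\{\sum_jd_j^2+mb^2+(m+1)\lambda^2\}$. Now use $Ed_j^2\le C/\tau$ and $\lambda^2\le C/\tau$.

(i) For $j\in\mathbb S_{2c}$ the run is $\{j\}$, and (A.6) is the required bound.

A clean block $j$ lies in a run $K$ with $|K|\ge cL/\tau$. By (iii), at least $|K|-2$ blocks of $K$ share the value $\tilde\theta_j$. Hence (A.6) with $p=1$ gives $\|\tilde\theta_j-\theta_j^*\|=O_P(\tau^{-1/2}+b/|K|)$.

For $j\in\mathbb S_{2a}$, take the inner product of (A.5) with $\beta_j$. Since $\langle g_j,\beta_j\rangle\ge0$ and $\|g_{j+1}\|\le C\lambda$, we get $\|\beta_j\|\le C(\|y_j-\tilde\theta_{j-1}\|+\lambda)$. Proposition 3.1 and the bound for the clean block $j-1$ complete this case. The case $j\in\mathbb S_{2b}$ is symmetric. ∎

### A.3. Proof of Proposition 3.3

By Proposition 3.2(iii) we may assume that $\hat m=m\ge1$ and that each window contains its break. Fix $\epsilon>0$. We use finitely many $O_P$ bounds, each uniform in $k$ and in the candidate date. We work on an event of probability at least $1-\epsilon-o(1)$ on which they all hold with constants depending on $\epsilon$. By induction on $k$, it suffices to show on this event that $\hat t_{k-1}=t_{k-1}$ implies $\hat t_k=t_k$.

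*The fitted subspaces.* Let $O_k$ be the union of the clean blocks of regime $k$, so that $|O_k|\ge L/2$. Averaging over these blocks, A1\* and A8(i) and (iv) give

$$\|Z_{O_k}\|+\|Y_{O_k}\|\le C\delta|O_k|,\qquad\|W_{O_k}\|_{\rm sp}\le C|O_k|/\tau.$$

By (A.2), we also have $E\max_k\|Y_{O_k}\|^2/|O_k|^2\le Cm/L$. Since $(m/L)^{1/2}\le m/\tau+\tau/L$, the last three terms of (A.1) for $S=O_k$ have spectral norm at most $C(\nu+\tau/L)|O_k|$. The first term has the same range as $P_k$, and its nonzero eigenvalues are at least $c|O_k|$.

For any $s$ in window $k$, the two samples in (2.2) differ from $O_{k-1}$ and $O_k$ only within a bounded number of blocks. By (A.3), this changes $\sum x_tx_t^\top$ by at most $C\tau$. The minimizers in (2.2) project onto leading eigenspaces, so (P) gives

$$\|P_--P_{k-1}\|+\|P_+-P_k\|\le C(\nu+\tau/L).\tag{A.7}$$

*Reassignment.* Let $s=t_k+n$ lie in the window, with $1\le n\le2\tau$, and put $D=[t_k,s)$. Keep the projectors that are optimal for $s$ and move the split to $t_k$. Then

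$$Q_k(s)-Q_k(t_k)\ge\sum_{t\in D}x_t^\top(P_+-P_-)x_t.$$

For $t\in D$, put $q_t=(P_k-P_{k-1})B_kF_t=(I-P_{k-1})B_kF_t$. Expanding $x_t=B_kF_t+u_t$ gives

$$x_t^\top(P_k-P_{k-1})x_t\ge\|q_t\|^2+2q_t^\top u_t-\|P_{k-1}u_t\|^2.$$

Write $\xi_t=2|q_t^\top u_t|+\|P_{k-1}u_t\|^2-\frac12\|q_t\|^2$. With (A.7) we obtain

$$Q_k(s)-Q_k(t_k)\ge\frac12\sum_{t\in D}\|q_t\|^2-\sum_{t\in D}\xi_t-C(\nu+\tau/L)\sum_{t\in D}\|x_t\|^2.\tag{A.8}$$

*The three sums.* By A1\*, there is a nonrandom $n_0\asymp\ln T$ such that the smallest eigenvalue of $\sum_{t\in D}F_tF_t^\top$ is at least $cn$ when $n\ge n_0$. Let $h(n)=1$ for $n<n_0$ and $h(n)=n$ otherwise. By A1\* and (A.3),

$$\sum_{t\in D}(1+\|F_t\|^2+\|x_t\|^2)\le C(n+\ln T)\le Ch(n)\ln T.\tag{A.9}$$

The last term of (A.8) is therefore at most $Ch(n)c_{NT}^*$ in absolute value.

The first sum is at least $\sigma^2$, because $t_k\in D$. For $n\ge n_0$ it is also at least $cn\min_l\|(I-P_{l-1})B_l\|^2$. This minimum is attained at a nonrandom $l$, and it is at least $\sigma^2/\|F_{t_l}\|^2$, where $F_{t_l}=O_P(1)$. Thus the first sum is at least $ch(n)\sigma^2$ for every $n$.

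We bound the second sum in two ways. By A2 and A8(iii), $\|P_lu_t\|\le C\delta$ for all $l$ and $t$. Hence $\xi_t\le C\delta(1+\|F_t\|^2)$, and (A.9) gives the bound $Ch(n)\delta\ln T$.

Next, let $\Pi_k$ project onto the column space of $(B_{k-1},B_k)$. Then $\xi_t\le3\|\Pi_ku_t\|^2$, and $E\|\Pi_ku_t\|^2\le C/N$ by A3(ii). Since $h$ is nondecreasing,

$$\sum_{t\in D}\xi_t\le3h(n)\sum_{l=1}^m\sum_{i=1}^{2\tau}\frac{\|\Pi_lu_{t_l+i-1}\|^2}{h(i)}.$$

The double sum depends on neither $k$ nor $n$, and its mean is at most $Cm\ln T/N\le Cm\ln T/\tau$. The smaller of the two bounds gives $\sum_{t\in D}\xi_t\le Ch(n)\nu\ln T$.

Inserting the three estimates in (A.8) and using A7\* gives

$$Q_k(s)-Q_k(t_k)\ge h(n)\,(c\sigma^2-Cc_{NT}^*)>0.$$

For $s<t_k$, the same argument applies with $D=[s,t_k)$, the two regimes interchanged, and the date $t_k-1$ in place of $t_k$. Hence $\hat t_k=t_k$. Since $\epsilon$ was arbitrary, the proposition follows. ∎
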